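\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\A}{\vec{A}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\z}{\vec{z}}
\newcommand{\w}{\vec{w}}
\newcommand{\h}{\vec{h}}
\newcommand{\g}{\vec{g}}
\newcommand{\X}{\vec{X}}
\newcommand{\U}{\vec{U}}
\newcommand{\uu}{\vec{u}}
\newcommand{\vv}{\vec{v}}
\newcommand{\av}{\vec{a}}
\newcommand{\xv}{\vec{\xi}}
\newcommand{\bv}{\vec{\beta}}
\newcommand{\gv}{\vec{\gamma}}
\newcommand{\Gm}{\vec{\Gamma}}
\newcommand{\blk}[1]{_{\langle #1\rangle}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
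\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Number of Filters Needed for Compressed Sensing of Data Streams with Near-Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many filters are needed to perform compressed sensing on an infinite data stream at the optimal rate. The stream has at most $\kappa$ significant entries in every window of length $n$, and it is acquired by $M$ linear time-invariant filters followed by uniform downsampling. Suppose that $\kappa=n^{1-o(1)}$ and that $\kappa/n$ is below an absolute constant. We prove that $M=\Theta(\log n)$ filters are necessary and sufficient for stable recovery at rate $O(\frac{\kappa}{n}\log\frac{n}{\kappa})$. Necessity holds for filters of any design and any length, and for any decoder. With fewer filters, the rate must grow by a power of $\log n/(M+\log(n/\kappa))$, or else compression or stability is lost. Sufficiency holds for every $\kappa$ below a constant multiple of $n$, with random causal filters that are shorter than one window. We give a recursive decoder for this filter bank. With $r$ iterations it uses $O(r\log n)$ arithmetic operations per entry and delay $O(rn)$. Its error is $2^{-r}$ times the local signal level, plus a term that depends only on nearby noise and model mismatch.
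\end{abstract}

\section{Introduction}

Compressed Sensing (CS) recovers a vector of length $n$ with $\kappa$ significant entries from $O(\kappa\log(n/\kappa))$ linear measurements, and no stable method can use fewer \cite{FR,FPRU}. The standard theory concerns one finite vector. Many signals arrive instead as unending streams, and the customary device for sampling a stream is time-invariant: it filters the input and records the output at equally spaced instants. Tropp et al.\ \cite{Tropp} proposed this device for CS, with a random filter.

Freris, \"O\c{c}al and Vetterli \cite{RCS} formulated CS for streams that are sparse in every sliding window. Their Recursive Compressed Sensing (RCS) rotates the columns of one sensing matrix as the window advances, and starts each decoding step from the previous estimate. The rotation makes the sampler time-varying with period $n$. When the window advances by one entry, RCS records at least one number per entry. Disjoint windows restore the optimal rate, but the period is still $n$, and the sampler amounts to a bank of about $\kappa\log(n/\kappa)$ filters.

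Thus one architecture has a single filter, and the other has one filter for each measurement in a window. This paper asks how much of that time variation is needed. Write $\rho=\kappa/n$. We answer the question up to a constant factor when $\kappa=n^{1-o(1)}$, a range that includes the streams of fixed density considered in \cite{RCS}. Our contributions are as follows.

\begin{enumerate}
\item \textbf{A lower bound for every filter bank.} Consider a stable bank of $M$ filters with period at most $n$ and rate $R<1$. For large $\kappa$ we prove that
\[
R\ \gtrsim\ \rho\,\log\frac eR\,\Big(1+\frac{\log\kappa}{M+\log(e/R)}\Big)^{3/10}.
\]
The last factor is the price of time invariance. No assumption is made on the design or length of the filters, or on the decoder. Banks with longer periods need $\Omega(\kappa)$ filters.

\item \textbf{A matching construction.} Whenever $\rho$ is below an absolute constant, $O(\log n)$ Gaussian filters at rate $O(\rho\log(1/\rho))$ act as a near isometry on all finite-energy sparse streams. Together with the lower bound, this shows that the least number of filters at that rate is $\Theta(\log n)$ for $\kappa=n^{1-o(1)}$. At fixed density, the shortest possible period is also $\Theta(\log n)$.

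\item \textbf{Recursive decoding with local errors.} The samples can be decoded as they arrive, at a cost of $O(\log n)$ operations per entry and per iteration. The effect of a burst of noise, or of a stretch that is not sparse, decays exponentially with its distance in windows.
\end{enumerate}

The closest work on the sampling side concerns random structured matrices. Krahmer, Mendelson and Rauhut \cite{KMR} proved the restricted isometry property for partial random circulant matrices with $O(\kappa\log^2\kappa\log^2n)$ rows. Eftekhari et al.\ \cite{Eftekhari} obtained a similar bound for block diagonal matrices. Mendelson, Rauhut and Ward \cite{MRW} reached the optimal number of measurements for $\kappa\lesssim\sqrt{n/\log n}$, but with random sampling times. DeVore \cite{DeVore} gave deterministic circulant constructions for much smaller sparsity. Streaming decoders were studied in \cite{Asif,Sopasakis}, and Papyan, Sulam and Elad \cite{Papyan} obtained coherence-based guarantees for locally sparse signals under convolution.

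Known obstructions for structured sensing apply to particular families, such as randomly subsampled Hadamard matrices \cite{Blasiok} and subsets of the Walsh system (an argument of Bourgain presented in \cite{GMPT}). Our lower bound applies to every filter bank. It uses an idea from the theory of thin sets: a set of frequencies that contains a large combinatorial cube supports a concentrated product of binomials \cite{FP,Hare}. We combine this with the packing argument of \cite{FPRU}. The construction is analyzed with Talagrand's transportation inequality \cite{Talagrand}, and the decoder is a blockwise form of iterative hard thresholding \cite{BD}.

Section~\ref{sec:background} fixes the definitions and lists the tools we use. Section~\ref{sec:main} states the results and describes the sampler and the decoder. Section~\ref{sec:ext} extends the lower bound, and Section~\ref{sec:analysis} contains the main proofs.

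\section{Background}\label{sec:background}

\subsection{Notation}

A stream is a sequence $\x=\{x_i\}_{i\in\Z}$, and $\x^{(i)}=(x_i,\dots,x_{i+n-1})$ is its $i$-th window. Given a period $L$, its $t$-th \emph{frame} is $\x[t]=(x_{tL},\dots,x_{tL+L-1})$. We write $\TT=\R/\Z$, $e(\theta)=\exp(2\pi\mathrm{i}\theta)$ and $\hat{\x}(\theta)=\sum_t\x[t]e(-\theta t)$. The measure of $\Omega\subset\TT$ is $|\Omega|$.

Logarithms are natural, and $\nm{\cdot}$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. A standard complex Gaussian vector has independent entries whose real and imaginary parts are independent $\mathcal N(0,1/2)$ variables.

\subsection{Definitions and Properties}

\begin{mydef}[Sparse streams]
A stream is \emph{$(n,\kappa)$-sparse} if each window has at most $\kappa$ non-zero entries. Let $\sigma_\kappa(\z)$ be the $\ell_1$ distance from a finite vector $\z$ to the $\kappa$-sparse vectors. For $\x\in\ell_2(\Z)$ put
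\[
\Delta_\kappa(\x)^2:=\frac1n\sum_{i}\sigma_\kappa(\x^{(i)})^2,\qquad
\nm{\x}_W^2:=\frac1n\sum_{i}\nm{\x^{(i)}}_1^2 .
\]
\end{mydef}

The quantity $\Delta_\kappa$ measures model mismatch, and $\nm{\cdot}_W$ is a norm. We have $\Delta_\kappa(\x)\le\nm{\x}_W\le\sqrt n\,\nm{\x}$.

\begin{mydef}[Filter bank]
A \emph{filter bank} with $M$ channels and period $L$ is a bounded linear map $\A:\ell_2(\Z)\to\ell_2(\Z;\R^M)$ such that delaying the input by $L$ entries delays the output by one step. Its \emph{rate} is $R=M/L$.
\end{mydef}

Equivalently, $\y=\A\x$ satisfies $\hat{\y}(\theta)=\vec H(\theta)\hat{\x}(\theta)$ for a bounded measurable $M\times L$ matrix function $\vec H$. The definition covers $M$ filters followed by downsampling by $L$, whether or not they are causal or of finite length. It therefore covers every bounded periodic linear sampler, including that of \cite{RCS}. We extend $\A$ to complex streams by linearity.

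\begin{mydef}[Stability]
A filter bank is \emph{$K$-stable} if some map $\mathcal D$ satisfies
\begin{equation}\label{eq:stable}
\nm{\mathcal D(\A\x)-\x}\le\tfrac12\nm{\x}+\frac{K}{\sqrt\kappa}\,\Delta_\kappa(\x)\qquad\text{for all }\x\in\ell_2(\Z).
\end{equation}
\end{mydef}

This is the usual $\ell_2/\ell_1$ guarantee of CS, weakened by the term $\frac12\nm{\x}$. The weakening strengthens our lower bound. The decoder we construct reduces the factor $\frac12$ to $2^{-r}$ and also tolerates noise.

Taking $\x=\vec0$ in \eqref{eq:stable} gives $\mathcal D(\vec0)=\vec0$. Hence every real $\h\in\ker\A$ satisfies $\sqrt\kappa\nm{\h}\le2K\nm{\h}_W$. Treating real and imaginary parts separately, we obtain the \emph{null space property}
\begin{equation}\label{eq:nsp}
\sqrt\kappa\,\nm{\h}\le3K\nm{\h}_W\qquad\text{for all complex }\h\in\ell_2(\Z)\text{ with }\A\h=\vec0 .
\end{equation}

\subsection{Standard Tools}\label{sec:tools}

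\emph{Packing.} In a normed space of real dimension $D$, a subset of the unit ball with mutual distances greater than $\varepsilon\le1$ has at most $(3/\varepsilon)^D$ points. In particular, the unit sphere has an $\varepsilon$-net of at most this size.

\emph{Set systems} \cite[Lemma 10.12]{FR}. For integers $t<L$ there are at least $(L/4t)^{t/2}$ subsets of $\{1,\dots,L\}$ of size $t$ whose pairwise intersections have fewer than $t/2$ elements.

\emph{Gaussian processes} \cite{Vershynin}. If two centered real Gaussian processes satisfy $\E(Y_a-Y_{a'})^2\le\E(Z_a-Z_{a'})^2$ for all $a,a'$, then $\E\sup Y_a\le\E\sup Z_a$ (Sudakov--Fernique). A $1$-Lipschitz function of a standard real Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/2)$.

\emph{Transportation} \cite{Talagrand}. Let $\nu$ be the standard complex Gaussian law on $\C^L$, and let $f$ be a probability density with respect to $\nu$. There is a map $T$ that sends the law $f\nu$ to $\nu$ and satisfies
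\begin{equation}\label{eq:T2}
\int\nm{T(\z)-\z}^2f\,d\nu\le\int f\log f\,d\nu .
\end{equation}
One may take for $T$ the increasing rearrangement of one real coordinate at a time, conditionally on the earlier coordinates. This map is built from conditional distribution functions, so it depends measurably on any parameters of $f$.

\section{Time-Invariant Compressed Sensing}\label{sec:main}

\subsection{Problem Formulation}

Fix $n$ and $\kappa$, and let $\rho=\kappa/n$. For given $K$ and $B$, let $M^*$ be the least number of channels of a $K$-stable filter bank with rate at most $B\rho\log(e/\rho)$. Our main result determines $M^*$ up to a constant factor for near-linear sparsity.

\begin{theorem}[Number of filters]\label{thm:main}
There are absolute constants $B_0$, $C_0$, $C$ with the following property. For every $K\ge54$ and $B\ge B_0$ there is $c_{K,B}>0$ such that, if $C_0K^4\le\kappa\le n$ and $B\rho\log(e/\rho)<1$, then
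\[
c_{K,B}\log n-\log(e/\rho)\ \le\ M^*\ \le\ C\log n .
\]
In particular, fix $K$ and $B$ and let $n\to\infty$ with $\kappa=n^{1-o(1)}$. Then $M^*=\Theta(\log n)$, and the least period of such a bank is $\Theta\big(\log n/(\rho\log(e/\rho))\big)$.
\end{theorem}

The lower bound follows from a trade-off among rate, stability and the number of channels.

\begin{theorem}[Price of time invariance]\label{thm:lower}
Let $K\ge1$ and $C_0K^4\le\kappa\le n$. Suppose that a filter bank with $M<L\le n$ satisfies \eqref{eq:nsp}, as every $K$-stable bank does. With $\lambda:=\log(e/R)$,
\[
R\ \ge\ \frac{c}{K^2}\,\rho\,\lambda\,\Big(1+\frac{\log\kappa}{M+\lambda}\Big)^{3/10}.
\]
\end{theorem}

\begin{rem}
Without its last factor, this is the classical bound of CS. The last factor stays bounded only if $M+\lambda$ is at least of order $\log\kappa$. Thus when $\kappa=n^{1-o(1)}$, a bank of $o(\log n)$ filters misses the optimal rate by an unbounded factor, just as a single filter does.
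\end{rem}

\subsection{Recursive Sampling}

Let $0<\delta\le1/4$ and $m:=\kappa\log(en/\kappa)$, so that $1\le m\le n$. For a large absolute constant $C_1\ge1$, set
\begin{equation}\label{eq:param}
M=\lceil C_1\delta^{-2}\log(em)\rceil,\qquad q=\Big\lceil\frac{m}{\log(em)}\Big\rceil,\qquad L=\Big\lfloor\frac n{2q}\Big\rfloor,\qquad b=qL .
\end{equation}
Draw $M\times L$ matrices $\vec H_0,\dots,\vec H_{q-1}$ with independent $\mathcal N(0,1/(qM))$ entries, and define
\begin{equation}\label{eq:bank}
(\A\x)[t]=\sum_{u=0}^{q-1}\vec H_u\,\x[t-u].
\end{equation}
This is a bank of $M$ causal filters of length $b$. It can be run recursively on $qM$ partial sums: each new frame is added into the sums, the oldest $M$ sums are emitted, and the rest are shifted.

We assume that $16C_1\delta^{-2}m<n$. Since $q\le2m/\log(em)$ and $qM\le4C_1\delta^{-2}m$, this gives
\begin{equation}\label{eq:rate}
n/4\le b\le n/2,\qquad 8\kappa\le2b,\qquad R\le16C_1\delta^{-2}\rho\log(e/\rho)<1 .
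\end{equation}

\subsection{Recursive Estimation}

Group the frames into \emph{blocks} of $q$. Thus $\x\blk{j}\in\R^b$ consists of the frames $jq,\dots,jq+q-1$, and output blocks are defined in the same way. Output block $j$ depends only on input blocks $j-1$ and $j$.

We observe $\y=\A\x+\w$, where the noise $\w$ is arbitrary. Let $\mathcal T$ keep the $2\kappa$ largest entries of a block, in absolute value, and set the others to zero. Starting from $\z^0=\vec0$, define
\begin{equation}\label{eq:iht}
\z^{p+1}\blk{j}=\mathcal T\Big(\big(\z^p+\A^\top(\y-\A\z^p)\big)\blk{j}\Big).
\end{equation}
The right side involves only blocks $j-1,j,j+1$ of $\z^p$ and blocks $j,j+1$ of $\y$. The iterations can therefore be arranged along a moving front. As in \cite{RCS}, each step starts from the estimates already obtained for the overlapping part of the stream.

\subsection{The Proposed Algorithm}

Algorithm~\ref{alg} implements \eqref{eq:bank} and \eqref{eq:iht} for a stream and noise that vanish before time $0$. Blocks that have not been computed are zero.

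\begin{algorithm}[ht]
\caption{Recursive CS with a filter bank}\label{alg}
\begin{algorithmic}[1]
\Require taps $\vec H_0,\dots,\vec H_{q-1}$, number of iterations $r\ge1$
\For{$J=0,1,2,\dots$}
\State obtain $\y\blk{J}$ from $\x\blk{J-1}$ and $\x\blk{J}$ \Comment{sampling}
\For{$p=1,\dots,r$}
\State compute $\z^p\blk{J-p}$ by \eqref{eq:iht} \Comment{refinement}
\EndFor
\State output $\z^r\blk{J-r}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance]\label{thm:upper}
Let $0<\delta\le1/4$ and $16C_1\delta^{-2}m<n$. With probability at least $1-\exp(-c\delta^2M)$, the bank \eqref{eq:bank} has all of the following properties.
\begin{enumerate}
\item[(a)] Every $(n,\kappa)$-sparse $\x\in\ell_2(\Z)$ satisfies $(1-\delta)\nm{\x}^2\le\nm{\A\x}^2\le(1+\delta)\nm{\x}^2$.
\item[(b)] For every stream $\x$, every noise $\w$, every $r\ge1$ and every block $j$,
\[
\nm{\z^r\blk{j}-\x\blk{j}}\le2^{-r}\max_{|i|\le r}\nm{\x\blk{j+i}}+37\sum_{|i|\le r}2^{-|i|}\Big(\nm{\w\blk{j+i}}+\frac{\sigma_\kappa(\x\blk{j+i})}{\sqrt\kappa}\Big).
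\]
\item[(c)] If $\x$ and $\w$ have finite energy, then
\[
\nm{\z^r-\x}\le2^{-r}\nm{\x}+19\nm{\w}+54\Delta_\kappa(\x)/\sqrt\kappa .
\]
In particular, the bank is $54$-stable.
\end{enumerate}
Sampling takes $O(M)=O(\delta^{-2}\log(en))$ arithmetic operations per stream entry. Decoding takes $O(rM)$ operations per entry, with a delay of at most $(r+1)n/2$ entries.
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Long Periods}

Theorem~\ref{thm:lower} assumes $L\le n$. A longer period requires far more than $\log\kappa$ channels.

\begin{lemma}\label{lem:long}
If a filter bank with $M<L$ and $L>n$ satisfies \eqref{eq:nsp}, then $M\ge\kappa/(18K^2)$.
\end{lemma}
\begin{proof}
Let $\vec\Pi(\theta)$ be the orthogonal projection onto the vectors of $\ker\vec H(\theta)$ that are supported on the first $M+1$ coordinates. It is measurable and never zero. So for some coordinate vector $\vec e$, the formula $\hat{\h}(\theta)=\vec\Pi(\theta)\vec e$ defines a non-zero $\h\in\ker\A$. Each window contains at most $M+1$ non-zero entries of $\h$, and hence $\nm{\h}_W^2\le(M+1)\nm{\h}^2$. Now \eqref{eq:nsp} gives $\kappa\le9K^2(M+1)\le18K^2M$.
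\end{proof}

\subsection{Restricted Isometries of Arbitrary Quality}

The lower bound also holds if stability is expressed by a condition number.

\begin{lemma}\label{lem:ripnsp}
Let $\kappa\ge2$ and $\alpha_1>0$. Suppose that $\alpha_1\nm{\x}\le\nm{\A\x}\le\alpha_2\nm{\x}$ for all $(n,\kappa)$-sparse $\x\in\ell_2(\Z)$. Then \eqref{eq:nsp} holds with $K=1+\alpha_2/\alpha_1$.
\end{lemma}
\begin{proof}
Let $\h\in\ker\A$ be real and put $k=\lfloor\kappa/2\rfloor\ge\kappa/3$. Fix $i$ and cut $\Z$ into the disjoint windows that start at $i+jn$, $j\in\Z$. A stream with at most $k$ non-zero entries in each of them is $(n,\kappa)$-sparse.

Let $\h'$ retain the $k$ largest entries of $\h$ in each of these windows. Split the other entries of window $j$ into groups of $k$, in decreasing order of magnitude. The Euclidean norms of the groups add up to at most $\eta_j:=\nm{\h^{(i+jn)}}_1/\sqrt k$. Their sum is therefore the mean of a random $k$-sparse vector of norm at most $\eta_j$.

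Choosing such a vector in every window shows that $\h-\h'$ is the mean of a random $(n,\kappa)$-sparse stream of norm at most $\eta:=(\sum_j\eta_j^2)^{1/2}$. Hence $\nm{\h-\h'}\le\eta$ and $\alpha_1\nm{\h'}\le\nm{\A(\h-\h')}\le\alpha_2\eta$. So $\nm{\h}\le K\eta$. The average of $\eta^2$ over $i=0,\dots,n-1$ is $\nm{\h}_W^2/k$. Thus $\sqrt\kappa\nm{\h}\le2K\nm{\h}_W$, which implies \eqref{eq:nsp}.
\end{proof}

\begin{corollary}
Fix $M<L$ and $0<\rho<1$, and let $n\to\infty$ with $\kappa=\lfloor\rho n\rfloor$. Every sequence of filter banks with $M$ channels and period $L$ has condition number $\alpha_2/\alpha_1=\Omega((\log n)^{3/20})$ on the $(n,\kappa)$-sparse streams.
\end{corollary}
\begin{proof}
Take $K$ from Lemma~\ref{lem:ripnsp}. Either $C_0K^4>\kappa$ or Theorem~\ref{thm:lower} applies. In both cases $K^2=\Omega((\log n)^{3/10})$.
\end{proof}

\section{Analysis}\label{sec:analysis}

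\subsection{The Lower Bound}

The proof has three steps. First, we show that $\ker\vec H(\theta)$ always passes close to a sparse vector from a short fixed list. One vector of the list then serves a large set of frequencies. Second, that set contains a combinatorial cube. Third, placing the spectrum on the cube produces a stream in $\ker\A$ that is concentrated in time as well.

\begin{lemma}[A short list of sparse vectors]\label{lem:list}
Let $\lambda=\log(eL/M)$ and suppose that $\lambda\le M<L$. Let $0<\varepsilon\le1/8$, $\ell=\log(3/\varepsilon)$ and $s=40M\ell/\lambda$. There is a set $V\subset\C^L$ of at most $\exp(5M\ell)$ vectors, each with unit $\ell_1$ norm and at most $s$ non-zero entries, with the following property. Every subspace $\mathcal U\subset\C^L$ of codimension at most $M$ is within $\ell_1$ distance $\varepsilon$ of some $\vv\in V$.
\end{lemma}
\begin{proof}
Suppose first that $\lambda\le20\ell$. Let $V$ be an $\varepsilon$-net of the unit $\ell_1$ sphere of the first $M+1$ coordinates, of size at most $\exp((2M+2)\ell)$. Every $\mathcal U$ meets this sphere, and $M+1\le s$.

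Now suppose that $\lambda>20\ell$, and put $t=\lceil10M\ell/\lambda\rceil$. Since $M\ge\lambda$, we have $t\le20M\ell/\lambda<M$. Also $\lambda>60$, so $L/(4t)\ge\exp(\lambda-1)/4\ge\exp(\lambda/2)$. The set system of Section~\ref{sec:tools} then has at least $\exp(5M\ell/2)$ members. Keep $\lfloor\exp(2M\ell)\rfloor+1$ of them, and let $V$ consist of the vectors
\[
(\vec1_S-\vec1_{S'})/\nm{\vec1_S-\vec1_{S'}}_1
\]
for distinct members $S,S'$. There are at most $\exp(5M\ell)$ such vectors, each with at most $2t\le s$ non-zero entries.

Give $\C^L/\mathcal U$ the quotient of the $\ell_1$ norm. Its real dimension is at most $2M$, and the vectors $\vec1_S/t$ lie in its unit ball. By the packing bound, two of them are within distance $\varepsilon$. Since $\nm{\vec1_S-\vec1_{S'}}_1>t$, the corresponding element of $V$ is within $\varepsilon$ of $\mathcal U$.
\end{proof}

The next statement is the standard cube lemma of Hilbert and Szemer\'edi.

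\begin{lemma}[Cubes]\label{lem:cube}
For measurable $\Omega\subset\TT$ and $\xv\in\TT^d$, let
\[
\Omega_{\xv}:=\{\theta:\ \theta+\av\cdot\xv\in\Omega\text{ for all }\av\in\{0,1\}^d\}.
\]
Then $\int|\Omega_{\xv}|\,d\xv\ge|\Omega|^{2^d}$.
\end{lemma}
\begin{proof}
Let $\xv'$ consist of the first $d-1$ coordinates. Integration over the last coordinate gives $\int|\Omega_{\xv}|\,d\xi_d=|\Omega_{\xv'}|^2$. Apply the Cauchy--Schwarz inequality and induction.
\end{proof}

\begin{lemma}[A concentrated stream in the kernel]\label{lem:kernel}
Consider a filter bank with $\lambda=\log(eL/M)\le M<L$. Put $N=\lceil n/L\rceil$ and $\zeta=2\sqrt2/\pi$. Call an integer $d\ge0$ \emph{admissible} if $d=0$ or $\log N\ge21M(d+1)2^d$. For every admissible $d$ there is a non-zero $\h\in\ker\A$ with
\[
\nm{\h}_W^2\le C\,\frac{NM}{\lambda}\,(d+1)\,\zeta^{2d}\,\nm{\h}^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one vector for many frequencies.}
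Apply Lemma~\ref{lem:list} with $\varepsilon=2^{-d-3}$, so that $\ell\le4(d+1)$. Let $\vec\Pi(\theta)$ be the orthogonal projection onto $\ker\vec H(\theta)$, and fix a dense sequence in $\C^L$. For $\vv\in V$, consider the set of $\theta$ for which some term $\z$ of the sequence satisfies $\nm{\vec\Pi(\theta)\z-\vv}_1<2\varepsilon$. These sets are measurable and cover $\TT$. One of them, say $\Omega$, has
\[
|\Omega|\ge\exp(-20M(d+1)).
\]
Fix its vector $\vv$. Using the first suitable $\z$ gives a measurable function $\uu(\theta)\in\ker\vec H(\theta)$ on $\Omega$ with $\nm{\uu(\theta)-\vv}_1<2\varepsilon$. Restricting to the support of $\vv$, we find
\begin{equation}\label{eq:ulow}
\nm{\uu(\theta)}\ge\frac{1-2\varepsilon}{\sqrt s}\ge\frac{3}{4\sqrt s}.
\end{equation}

\emph{Step 2: choice of the cube.}
For $\vec\vartheta\in\TT^d$ let $F(\vec\vartheta)=\prod_{j=1}^d|1+e(\vartheta_j)|/\sqrt2$. Then $\int F^2=1$ and $\int F=\zeta^d$. Let $\phi(\tau)=\max\{0,1-|\tau|/(2N)\}$ for $\tau\in\Z$. The Fej\'er kernel $\Phi(\theta)=\sum_\tau\phi(\tau)e(\tau\theta)$ is non-negative, with $\Phi(0)=2N$ and $\int\Phi=1$. Define
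\[
\Psi_{\xv}(\vec\vartheta)=F(\vec\vartheta)\sum_\tau\phi(\tau)F(\vec\vartheta+\tau\xv).
\]
By Parseval's identity,
\[
\int\Psi_{\xv}=2N\zeta^{2d}+Y(\xv),\qquad Y(\xv):=\sum_{\av\in\Z^d\setminus\{\vec0\}}|\hat F(\av)|^2\,\Phi(\av\cdot\xv).
\]
Here $Y\ge0$ and $\int Y\le1$. Thus $Y>N\zeta^{2d}$ on a set of measure at most $1/(N\zeta^{2d})$.

By Lemma~\ref{lem:cube}, $|\Omega_{\xv}|>0$ on a set of $\xv$ of measure at least $\exp(-20M(d+1)2^d)$. For admissible $d\ge1$, this exceeds $1/(N\zeta^{2d})$. We can therefore fix $\xv$ such that
\[
|\Omega_{\xv}|>0,\qquad\int\Psi_{\xv}\le3N\zeta^{2d},
\]
and $1,\xi_1,\dots,\xi_d$ are linearly independent over the rationals. For $d=0$ there is nothing to choose: $F=1$, $\Psi_{\xv}=2N$ and $\Omega_{\xv}=\Omega$.

\emph{Step 3: a slowly varying envelope.}
Choose a trigonometric polynomial $P$ that is uniformly within $N\zeta^{2d}/2$ of the continuous function $\Psi_{\xv}$. Choose $\Theta\subset\Omega_{\xv}$ of positive measure with two properties.
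\begin{itemize}
\item $\Theta$ is disjoint from $\Theta+\av\cdot\xv$ whenever $\av\ne\vec0$ is a frequency of $P$ or belongs to $\{-1,0,1\}^d$.
\item For each $\av\in\{0,1\}^d$, the function $\theta\mapsto\uu(\theta+\av\cdot\xv)$ on $\Theta$ stays within Euclidean distance $\zeta^d\sqrt{N/n}$ of one of its own values, which we call $\uu_{\av}$.
\end{itemize}
The first property holds for any subset of a short enough arc. The second holds on each cell of a suitable finite partition, because $\uu$ is bounded. So $\Theta$ exists.

Let $f_0(t)=\int_\Theta e(\theta t)\,d\theta$, so that $\nm{f_0}^2=|\Theta|$. The first property gives $\sum_t|f_0(t)|^2P(t\xv)=|\Theta|\int P$. Consequently,
\begin{equation}\label{eq:equi}
\sum_t|f_0(t)|^2\,\Psi_{\xv}(t\xv)\le4N\zeta^{2d}|\Theta| .
\end{equation}

\emph{Step 4: the stream.}
Let $\hat{\h}(\theta)=2^{-d/2}\uu(\theta)$ on the $2^d$ disjoint sets $\Theta+\av\cdot\xv$, $\av\in\{0,1\}^d$, and let $\hat{\h}=\vec0$ elsewhere. Then $\A\h=\vec0$, and \eqref{eq:ulow} gives
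\begin{equation}\label{eq:hlow}
\nm{\h}^2\ge\frac{9|\Theta|}{16s}.
\end{equation}
Write $\uu\otimes f$ for the stream whose $t$-th frame is $f(t)\uu$. Put $f_{\av}(t)=f_0(t)e(t\av\cdot\xv)$ and $f=2^{-d/2}\sum_{\av}f_{\av}$, so that $|f(t)|=|f_0(t)|F(t\xv)$. The second property of $\Theta$ gives
\begin{equation}\label{eq:split}
\h=\vv\otimes f+2^{-d/2}\sum_{\av\in\{0,1\}^d}(\uu_{\av}-\vv)\otimes f_{\av}+\h',\qquad\nm{\h'}\le\zeta^d\sqrt{N|\Theta|/n}.
\end{equation}

Two entries share at most $n$ windows, and they share none if their frames are more than $N$ apart. So for any vector $\uu'$ and any $f'\in\ell_2(\Z)$,
\begin{equation}\label{eq:tensor}
\nm{\uu'\otimes f'}_W^2\le\nm{\uu'}_1^2\sum_{|t-t'|\le N}|f'(t)||f'(t')|\le3N\nm{\uu'}_1^2\nm{f'}^2 .
\end{equation}
For the first term of \eqref{eq:split}, use the first inequality in \eqref{eq:tensor}, the bound $\phi(\tau)\ge1/2$ for $|\tau|\le N$, and $2|f_0(t)f_0(t')|\le|f_0(t)|^2+|f_0(t')|^2$. With \eqref{eq:equi}, these give
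\[
\nm{\vv\otimes f}_W^2\le2\sum_{t,t'}\phi(t-t')|f_0(t)|^2F(t\xv)F(t'\xv)\le8N\zeta^{2d}|\Theta| .
\]
By \eqref{eq:tensor}, the second term has $W$-norm at most $2^{d/2}\cdot2\varepsilon\sqrt{3N|\Theta|}\le\zeta^d\sqrt{N|\Theta|}$. The same bound holds for the third term, since $\nm{\h'}_W\le\sqrt n\nm{\h'}$. Altogether,
\[
\nm{\h}_W\le5\zeta^d\sqrt{N|\Theta|}.
\]
Combining this with \eqref{eq:hlow} and $s\le160M(d+1)/\lambda$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $j=\lceil\lambda/M\rceil$. Grouping $j$ consecutive frames turns the bank into one with $M'=jM$ channels and period $L'=jL$. The kernel and the rate do not change, and $\lambda\le M'\le M+\lambda$. Let $N=\lceil n/L'\rceil$. Lemma~\ref{lem:kernel} and \eqref{eq:nsp} give an absolute constant $C_2$ such that
\begin{equation}\label{eq:key}
\kappa\le C_2K^2\,\frac{NM'}{\lambda}\,(d+1)\zeta^{2d}\qquad\text{for every admissible }d .
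\end{equation}

We claim that $L'\le n$. This is assumed if $j=1$. If $j>1$, then $M'<2\lambda$, and \eqref{eq:key} with $d=0$ gives $\kappa\le2C_2K^2N$. For $C_0>2C_2$ this forces $N\ge2$, which proves the claim. It follows that $NM'\le2nR$, and \eqref{eq:key} becomes
\begin{equation}\label{eq:key2}
R\ge\frac{c}{K^2}\,\rho\lambda\,\frac{\zeta^{-2d}}{d+1}.
\end{equation}

If $M'\ge\log\kappa$, the choice $d=0$ proves the theorem. Otherwise, use \eqref{eq:key} with $d=0$, together with $\lambda\ge1$ and $K^2\le\sqrt{\kappa/C_0}$. For large $C_0$ we obtain
\[
N\ge\frac{\sqrt{C_0\kappa}}{C_2\log\kappa}\ge\kappa^{1/4}.
\]
Let $d$ be the largest admissible integer. Then $21M'(d+2)2^{d+1}>\frac14\log\kappa$, and hence
\[
1+\frac{\log\kappa}{M+\lambda}\le C(d+2)2^d .
\]
Finally, $\zeta^{-2}=\pi^2/8>2^{3/10}$, so $\zeta^{-2d}/(d+1)\ge c\,((d+2)2^d)^{3/10}$. Substitution into \eqref{eq:key2} completes the proof.
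\end{proof}

\subsection{Restricted Isometry of the Filter Bank}

We first work on the cyclic group $\Z_Q$, with $\omega=e(1/Q)$. For $\x\in\C^{Q\times L}$, let $\X_\theta=Q^{-1/2}\sum_t\x[t]\omega^{-\theta t}\in\C^L$ for $\theta\in\Z_Q$. Let $\Sigma_s$ be the set of unit vectors $\x$ with at most $s\le QL$ non-zero entries. For independent standard complex Gaussian vectors $\g_\theta\in\C^L$, define
\[
\Lambda(\g):=\sup_{\x\in\Sigma_s}\Big(\sum_\theta|\ip{\X_\theta}{\g_\theta}|^2\Big)^{1/2}.
\]
This is the largest gain of one random filter on sparse inputs. In the following bound, it is essential that the two terms are added and not multiplied.

\begin{lemma}[Gain of one filter]\label{lem:one}
$\displaystyle\E\Lambda^2\le C\Big(\frac sQ\log\frac{2QL}s+\log(2Q)\Big)$.
\end{lemma}
\begin{proof}
Let $\nm{\cdot}_{[s]}$ be the Euclidean norm of the $s$ largest entries. For $\bv\in\C^Q$ put
\[
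\vec G_{\bv}[t]=Q^{-1/2}\sum_\theta\beta_\theta\,\g_\theta\,\omega^{\theta t}.
\]
By Parseval's identity, $\Lambda=\sup_{\nm{\bv}\le1}\nm{\vec G_{\bv}}_{[s]}$. For a fixed $\bv$, each entry of $\vec G_{\bv}$ is Gaussian. The maximizing $\bv$ depends on $\g$, however. We will show that its field is nevertheless close to one whose entries are martingales with Gaussian increments.

\emph{Step 1: discretization.}
Round the real and imaginary parts of the entries of $\bv$ toward zero, to multiples of $1/(4\sqrt Q)$. This changes $\bv$ by less than $1/2$ in norm and keeps it in the unit ball. Since $\bv\mapsto\nm{\vec G_{\bv}}_{[s]}$ is a seminorm, we have $\Lambda\le2\nm{\vec G_{\bv}}_{[s]}$, where from now on $\bv=\bv(\g)$ maximizes over the rounded vectors. All ties are broken in a fixed order.

List the frequencies as $\theta_1,\dots,\theta_Q$ so that the weights $w_j:=|\beta_{\theta_j}|^2$ are non-increasing. Put $\chi_j=(\theta_j,\beta_{\theta_j})$ and $\gv_j=\g_{\theta_j}$. The symbols $\chi_j$ lie in an alphabet of size at most $D:=81Q^2$. Let $\mathcal F_j$ be generated by $\chi_1,\gv_1,\dots,\chi_j,\gv_j$.

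\emph{Step 2: the cost of choosing $\bv$.}
For any fixed symbols with distinct frequencies, the corresponding vectors $\g_\theta$ have joint law $\nu^J$. Hence the law of $(\chi_j,\gv_j)_{j\le J}$ has a density $p_J\le1$ with respect to counting measure times $\nu^J$.

Let $\pi_j$ be the conditional law of $\chi_j$ given $\mathcal F_{j-1}$. Let $f_j$ be the conditional density of $\gv_j$ with respect to $\nu$, given $\mathcal F_{j-1}$ and $\chi_j$. Then $p_J=\prod_{j\le J}\pi_j(\chi_j)f_j(\gv_j)$, so almost surely
\[
\sum_{j\le J}\big(\log f_j(\gv_j)+\log\pi_j(\chi_j)\big)\le0\qquad\text{for every }J .
\]
These logarithms are integrable, because the alphabet is finite and $-p\log p$ is bounded on $[0,1]$. The weights are non-negative and non-increasing, so summation by parts gives
\[
\sum_jw_j\log f_j(\gv_j)\le\sum_jw_j\log\frac1{\pi_j(\chi_j)}.
\]
Now use $\log(1/\pi)\le\log(QD)+1/(QD\pi)$, together with $\E[1/\pi_j(\chi_j)]\le D$ and $\sum_jw_j\le1$. We obtain
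\begin{equation}\label{eq:entropy}
\E\sum_jw_j\log f_j(\gv_j)\le\log(QD)+1 .
\end{equation}

\emph{Step 3: transportation.}
Let $T_j$ be the map in \eqref{eq:T2} for the density $f_j$, and put $\gv'_j=T_j(\gv_j)$. This vector is $\mathcal F_j$-measurable. Given $\mathcal F_{j-1}$ and $\chi_j$, its law is $\nu$. Define
\[
\vec G'[t]=Q^{-1/2}\sum_j\beta_{\theta_j}\gv'_j\,\omega^{\theta_jt}.
\]
The frequencies $\theta_j$ are distinct, and $w_j$ is a function of $\chi_j$. So Parseval's identity, \eqref{eq:T2} and \eqref{eq:entropy} give
\begin{equation}\label{eq:close}
\E\nm{\vec G_{\bv}-\vec G'}^2=\E\sum_jw_j\nm{\gv_j-\gv'_j}^2\le\log(81Q^3)+1 .
\end{equation}

\emph{Step 4: the entries of $\vec G'$.}
Let $Z$ be any entry of $\sqrt Q\,\vec G'$. Its $j$-th increment, given $\mathcal F_{j-1}$ and $\chi_j$, is a centered circular complex Gaussian of variance $w_j$. Successive conditioning shows that, for all $z\in\C$,
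\[
\E\exp\Big(2\re(\bar zZ)-|z|^2\sum_jw_j\Big)=1,
\qquad\text{so}\qquad\E\exp(2\re(\bar zZ))\le\exp(|z|^2).
\]
Averaging over a circular complex Gaussian $z$ of variance $1/2$ gives $\E\exp(|Z|^2/2)\le2$. By convexity, $\exp(Q\nm{\vec G'}_{[s]}^2/(2s))$ is at most $1/s$ times the sum of $\exp(|Z|^2/2)$ over all $QL$ entries. Jensen's inequality then gives
\[
\E\nm{\vec G'}_{[s]}^2\le\frac{2s}Q\log\frac{2QL}s .
\]
Since $\Lambda\le2\nm{\vec G'}_{[s]}+2\nm{\vec G_{\bv}-\vec G'}$, the lemma follows from \eqref{eq:close}.
\end{proof}

To pass from one filter to $M$ filters, we use a Chevet-type comparison at each frequency.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\Gm_\theta\in\C^{M\times L}$, $\g_\theta\in\C^L$ and $\vec\psi_\theta\in\C^M$ be independent standard complex Gaussians. For any bounded set of pairs $(\X,\U)\in(\C^L)^Q\times(\C^M)^Q$,
\[
\E\sup\Big|\sum_\theta\ip{\Gm_\theta\X_\theta}{\U_\theta}\Big|
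\le\sqrt2\,\E\sup\Big(\Big|\sum_\theta\nm{\U_\theta}\ip{\X_\theta}{\g_\theta}\Big|+\Big|\sum_\theta\nm{\X_\theta}\ip{\vec\psi_\theta}{\U_\theta}\Big|\Big).
\]
\end{lemma}
\begin{proof}
Neither side changes if we allow $\U$ to be multiplied by a unimodular scalar. We may therefore compare the real part of the first sum with $\sqrt2$ times the real part of the sum of the other two.

Fix $\theta$. Write $a=\nm{\X_\theta}\nm{\U_\theta}$, and let $\vec p,\vec q$ be unit vectors in the directions of $\X_\theta,\U_\theta$. Use primes for a second pair, and assume $a'\le a$. Then
\[
a\vec p\vec q^*-a'\vec p'\vec q'^*=(a\vec p-a'\vec p')\vec q^*+a'\vec p'(\vec q-\vec q')^* .
\]
Moreover, $\nm{a\vec q-a'\vec q'}^2=(a-a')^2+aa'\nm{\vec q-\vec q'}^2\ge a'^2\nm{\vec q-\vec q'}^2$. Hence
\[
\nm{a\vec p\vec q^*-a'\vec p'\vec q'^*}_F^2\le2\nm{a\vec p-a'\vec p'}^2+2\nm{a\vec q-a'\vec q'}^2 .
\]
Summed over $\theta$, this is the hypothesis of the Sudakov--Fernique inequality.
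\end{proof}

\begin{lemma}[Local restricted isometry]\label{lem:rip}
Let $\A$ be the random bank \eqref{eq:bank}, with arbitrary $q,L,M$, and let $1\le s\le2qL$. Let $\delta_s$ be the supremum of $|\nm{\A\x}^2-1|$ over real unit vectors with at most $s$ non-zero entries, all in two consecutive blocks. Then
\[
\E\,\delta_s\le C(\eta+\eta^2),\qquad\text{where}\quad\eta^2:=\frac{s\log(6qL/s)}{qM}+\frac{\log(6q)}M .
\]
\end{lemma}
\begin{proof}
By time invariance, we may assume that $\x$ is supported on the frames $0,\dots,2q-1$. Then $\A\x$ is supported on the frames $0,\dots,3q-2$, so we may regard $\A$ as a cyclic convolution on $\Z_Q$ with $Q=3q$.

\emph{Decoupling.}
Let $\A'$ be an independent copy of $\A$. We have $\E\nm{\A'\x}^2=1$ and
\[
\nm{\A\x}^2-\nm{\A'\x}^2=\ip{(\A+\A')\x}{(\A-\A')\x}.
\]
The operators $(\A\pm\A')/\sqrt2$ are independent copies of $\A$. So Jensen's inequality gives
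\[
\E\,\delta_s\le2\,\E\sup_{\x}|\ip{\A\x}{\A'\x}| .
\]

\emph{Completing the filter.}
Let $\vec Z_u$, $u\in\Z_Q$, be independent standard complex Gaussian $M\times L$ matrices. Realize the taps as $\vec H_u=\sqrt{2/(qM)}\,\re\vec Z_u$ for $0\le u<q$. Let $\vec S$ be cyclic convolution with the taps $(QM)^{-1/2}\vec Z_u$, $u\in\Z_Q$. Then $\A=\sqrt6\,\E[\vec S\mid\A]$. In the Fourier domain, $\vec S$ maps $\X_\theta$ to $M^{-1/2}\Gm_\theta\X_\theta$, where the $\Gm_\theta$ are independent standard complex Gaussian matrices. Do the same for $\A'$. A second use of Jensen's inequality gives
\begin{equation}\label{eq:decoupled}
\E\,\delta_s\le\frac{12}M\,\E\sup_{\x\in\Sigma_s}\Big|\sum_\theta\ip{\Gm_\theta\X_\theta}{\Gm'_\theta\X_\theta}\Big| .
\end{equation}

\emph{Comparison.}
Lemma~\ref{lem:one} gives $\E\Lambda\le C\sqrt M\eta$. Let $\mu=\max_\theta\nm{\vec\psi_\theta}$. Since $\E\exp(\nm{\vec\psi_\theta}^2/2)=2^M$, we have $\E\mu^2\le2(M+\log Q)$, and so $\E\mu\le C\sqrt M(1+\eta)$.

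First apply Lemma~\ref{lem:compare} with $\x\in\Sigma_s$ and $\U$ in the unit ball. Writing $\Gm\X=(\Gm_\theta\X_\theta)_\theta$, we get
\[
\E\sup_{\x\in\Sigma_s}\nm{\Gm\X}\le\sqrt2\,(\E\Lambda+\E\mu)\le C\sqrt M(1+\eta).
\]
Next condition on $\Gm'$ and apply the lemma with $\U=\Gm'\X$. The first sum on its right side is at most $\Lambda(\g)\sup_{\x}\nm{\Gm'\X}$. For the second sum, write $(\Gm'_\theta)^*\vec\psi_\theta=\nm{\vec\psi_\theta}\,\g'_\theta$. The $\g'_\theta$ are independent standard complex Gaussian vectors, independent of the $\vec\psi_\theta$. By the Cauchy--Schwarz inequality, the second sum is at most $\mu\Lambda(\g')$.

Each of these two products has independent factors and mean at most $CM\eta(1+\eta)$. Substitution into \eqref{eq:decoupled} proves the lemma.
\end{proof}

Now take the parameters \eqref{eq:param} and $s=8\kappa$. Then $s\log(6qL/s)\le8m$ and $qM\ge C_1\delta^{-2}m$. Also $\log(6q)\le3\log(em)$. Hence $\eta^2\le11\delta^2/C_1$, and we fix $C_1$ so large that $\E\,\delta_s\le\delta/18$.

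Let $\delta'_s$ be the supremum of $|\nm{\A\x}-1|$ over the same vectors, so that $\delta'_s\le\delta_s\le\delta'_s(2+\delta'_s)$. The operator norm of $\A$ is at most $\sqrt q\,(\sum_u\nm{\vec H_u}_F^2)^{1/2}$. So $\delta'_s$ is an $M^{-1/2}$-Lipschitz function of the standardized taps. By Gaussian concentration, $\delta'_s\le\delta/9$ with probability at least $1-\exp(-\delta^2M/648)$. On this event,
\begin{equation}\label{eq:good}
\delta_{8\kappa}\le\delta_0:=\delta/3\le1/12 .
\end{equation}

\subsection{Estimation Error}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)--(c)]
Assume \eqref{eq:good}. The operator $\vec J=\A^\top\A-\vec I$ is block tridiagonal. Suppose that $\vec p$ and $\vec q$ are supported in two consecutive blocks, with at most $8\kappa$ non-zero positions between them. The principal submatrix of $\vec J$ on these positions has norm at most $\delta_0$, so
\begin{equation}\label{eq:bilinear}
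|\ip{\vec p}{\vec J\vec q}|\le\delta_0\nm{\vec p}\nm{\vec q}.
\end{equation}
Every block of an $(n,\kappa)$-sparse stream is $\kappa$-sparse. Therefore
\[
|\ip{\x}{\vec J\x}|\le\delta_0\sum_j\sum_{|i|\le1}\nm{\x\blk{j}}\nm{\x\blk{j+i}}\le\delta\nm{\x}^2,
\]
which is (a).

For an arbitrary stream, let $\bar{\x}\blk{j}=\mathcal T(\x\blk{j})$, $\vec d=\x-\bar{\x}$ and $\sigma_j=\sigma_\kappa(\x\blk{j})$. Split $\vec d\blk{j}$ into groups of $\kappa$ entries, in decreasing order of magnitude. The Euclidean norm of a group is at most $\kappa^{-1/2}$ times the $\ell_1$ norm of the preceding $\kappa$ entries of $\x\blk{j}$. Viewing a block as a stream that vanishes elsewhere, we obtain
\begin{equation}\label{eq:tail}
\nm{\vec d\blk{j}}\le\sigma_j/\sqrt\kappa,\qquad\nm{\A\vec d\blk{j}}\le\sqrt{1+\delta_0}\,\sigma_j/\sqrt\kappa .
\end{equation}

Put $\epsilon^p_j=\nm{\z^p\blk{j}-\bar{\x}\blk{j}}$ and $v_j=\nm{\w\blk{j}}+\sigma_j/\sqrt\kappa$. The stream that is thresholded in \eqref{eq:iht} equals
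\[
\tilde{\z}=\bar{\x}-\vec J(\z^p-\bar{\x})+\A^\top(\w+\A\vec d).
\]
Let $S$ be the union of the supports of $\z^{p+1}\blk{j}$ and $\bar{\x}\blk{j}$, so that $|S|\le4\kappa$. Since $\z^{p+1}\blk{j}$ is a best $2\kappa$-sparse approximation of $\tilde{\z}_S$, we have $\epsilon_j^{p+1}\le2\nm{(\tilde{\z}-\bar{\x})_S}$.

Test $\tilde{\z}-\bar{\x}$ against a unit vector $\vec p$ supported on $S$. Each block of $\z^p-\bar{\x}$ is $4\kappa$-sparse, so \eqref{eq:bilinear} applies to the term containing $\vec J$. Also, $\A\vec p$ is supported in blocks $j,j+1$ and has norm at most $\sqrt{1+\delta_0}$. With \eqref{eq:tail}, this gives
\[
\epsilon_j^{p+1}\le\frac16\sum_{|i|\le1}\epsilon^p_{j+i}+3\sum_{|i|\le1}v_{j+i}.
\]
Let $\mathcal P$ replace each term of a sequence by the average of that term and its two neighbors. The last inequality reads $\epsilon^{p+1}\le\frac12\mathcal P\epsilon^p+9\mathcal Pv$. Iterating it and using \eqref{eq:tail},
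\begin{equation}\label{eq:iter}
\nm{\z^r\blk{j}-\x\blk{j}}\le2^{-r}(\mathcal P^r\epsilon^0)_j+9\sum_{p=0}^{r-1}2^{-p}(\mathcal P^{p+1}v)_j+v_j,
\qquad\epsilon^0_j\le\nm{\x\blk{j}} .
\end{equation}
The operator $\mathcal P^p$ is an average over distances at most $p$. So the coefficient of $v_{j+i}$ in \eqref{eq:iter} is at most $37\cdot2^{-|i|}$, and it vanishes for $|i|>r$. This proves (b).

Since $\mathcal P$ is a contraction on $\ell_2$, \eqref{eq:iter} also gives $\nm{\z^r-\x}\le2^{-r}\nm{\x}+19\nm{v}$. By \eqref{eq:rate}, each block lies in at least $n/2$ windows, and each window contains at most four blocks. If block $j$ lies in window $i$, then $\sigma_j\le\sigma_\kappa(\x^{(i)})$. Hence $\sum_j\sigma_j^2\le8\Delta_\kappa(\x)^2$. As $19\sqrt8<54$, this proves (c).
\end{proof}

\subsection{Computational Complexity}

Computing one block of the output of $\A$ or $\A^\top$ requires $O(L+M)$ fast Fourier transforms of length $O(q)$. It also requires $O(q)$ products with precomputed $M\times L$ matrices. Since $\log(2q)=O(M)$ and $M<L$, the total is $O(qLM)=O(bM)$ operations. Thresholding takes $O(b)$ operations by linear-time selection. Thus sampling costs $O(M)$ operations per entry, and decoding costs $O(rM)$.

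In Algorithm~\ref{alg}, the newest block needed for $\z^p\blk{J-p}$ is $\z^{p-1}\blk{J-p+1}$, which has just been computed. Block $j$ is output when block $j+r$ has been sampled. The delay is therefore at most $(r+1)b\le(r+1)n/2$. This completes the proof of Theorem~\ref{thm:upper}. For comparison, the rank-one update of \cite{RCS} uses a number of operations per entry proportional to the number of measurements in a window.

\subsection{The Number of Filters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/4$ and take $B_0=256C_1$. By \eqref{eq:rate}, the resulting bank has the required rate. It has $O(\log n)$ channels, and its period is at most $n/(2q)\le\log(en)/(2\rho\log(e/\rho))$.

For the lower bound, consider a $K$-stable bank with $R\le B\rho\log(e/\rho)<1$. We claim that
\begin{equation}\label{eq:final}
\log\kappa\le C_{K,B}\big(M+\log(e/\rho)\big).
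\end{equation}
If $L>n$, this follows from Lemma~\ref{lem:long}. Suppose that $L\le n$. The assumed rate gives
\[
\lambda\ge\max\big\{1,\ \log(e/\rho)-\log(B\log(e/\rho))\big\}\ge c_B\log(e/\rho).
\]
So $R/(\rho\lambda)\le B/c_B$, and Theorem~\ref{thm:lower} yields $\log\kappa\le C_{K,B}(M+\lambda)$. The same theorem gives $R\ge c\rho/K^2$, and hence $\lambda\le C_K\log(e/\rho)$. This proves \eqref{eq:final}.

Since $\log n=\log\kappa+\log(1/\rho)$, the lower bound on $M^*$ follows. If $\kappa=n^{1-o(1)}$, then $\log(e/\rho)=o(\log n)$, so $M=\Omega(\log n)$. The lower bound on the period follows from $L=M/R$.
\end{proof}

\section{Conclusions and Future Work}

For streams of near-linear sparsity and small density, stable sampling at the optimal rate needs $\Theta(\log n)$ filters. At fixed density, the period $n$ of recursive compressed sensing can therefore be reduced to order $\log n$, and no further. The same filters support recursive decoding with logarithmic work per entry and per iteration, and with errors that remain local.

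Several questions are not settled here. For $\kappa\le n^{1-\epsilon}$, our construction still applies, but Theorem~\ref{thm:lower} improves the classical bound by at most a constant factor, and we do not determine $M^*$. Below the threshold, we do not claim that the exponent $3/10$ is optimal. Finally, our filters are random, and the delay of our decoder grows with the logarithm of the required accuracy.

\end{document}
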